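# Distributed Online Convex Optimization with Compressed Communication: A Short Proof of the Top-DOGD Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Top-DOGD, the online algorithm of Yang, Yang, Jiang and Zhang (2026a) for $n$ learners who exchange compressed messages over a network. Its regret is $O(\omega^{-1/2}\rho^{-1}n\sqrt{T\ln n})$ for convex losses and $O(\omega^{-1}\rho^{-2}n\ln n\ln T)$ for strongly convex losses, where $\omega$ measures the quality of the compressor and $\rho$ is the spectral gap. The original proof tracks three coupled errors, and a later simplification replaces the algorithm by follow-the-regularized-leader. We give one short, self-contained proof of both bounds, for the original algorithm with its original parameters. The proof follows a single number per block: the radius of a ball that contains the iterates of all learners, both before and after projection. It also shows that the projection error compensation stage can be deleted, and that a larger consensus step size replaces $\rho$ by $\sqrt\rho$ in both bounds.

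## 1 Introduction

In distributed online convex optimization (D-OCO), $n\ge2$ learners occupy the vertices of an undirected graph. In round $t\in[T]$, learner $i$ picks a point $x_{t,i}$ in a convex set $\mathcal X\subseteq\mathbb R^d$, observes its own convex loss $f_{t,i}$, and sends one message to its neighbors. It is judged on the losses of the whole network, through the regret

$$
R(T,i)=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(x_{t,i})-\min_{u\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(u).
$$

We consider the case in which every message passes through a lossy compressor.

For this problem, Yang et al. (2026a) introduced Top-DOGD and proved the two bounds quoted in the abstract. Their algorithm works in blocks of rounds. Each block has a gossip stage, followed by a stage that compensates for the error made by projecting onto $\mathcal X$. The analysis couples consensus, compression and projection errors, and the last of these enters the regret decomposition in several places.

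Zhou et al. (2026) reached the same rates more simply by gossiping the dual variables of follow-the-regularized-leader (FTRL), which are never projected. Theirs is the simplest earlier argument we know. It concerns a different algorithm, and it adds a gossip lemma to the analysis of Wan et al. (2024), which passes through the regret of a virtual FTRL sequence. This leaves the question of *whether the theorem for Top-DOGD has a direct and elementary proof*.

**Table 1.** Proofs of the two regret bounds.

| Source | Algorithm | Controlled across blocks | Route to the regret |
|---|---|---|---|
| Yang et al. (2026a) | Top-DOGD | consensus, compression and projection errors | two decompositions, each with projection terms |
| Zhou et al. (2026) | an FTRL variant | errors of the dual variables | regret of a virtual FTRL sequence, transferred to each learner |
| **This work** | Top-DOGD | one radius | one telescoping sum |

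**Results.** We give such a proof. Theorem 1 is a single regret inequality with explicit constants. Substituting parameters yields Theorems 3.1 and 3.2 of Yang et al. (2026a), restated here as Theorems 2 and 3. The proof quotes no result on gossip, compression or online learning. It allows adaptive adversaries, and it remains valid when the compensation stage is removed.

**Techniques.** After the gossip stage, all iterates lie in a small ball around the current average decision. The center of this ball is feasible. Projection therefore keeps each iterate inside the ball and moves it by at most the radius. As a result, the radius bounds the disagreement between learners, the cost of delayed gradients, the second-order term of gradient descent, and every error passed to the next block. A scalar induction bounds the radius, and the usual gradient descent calculation bounds the regret.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and for their Frobenius versions on matrices. Given $y_1,\dots,y_n\in\mathbb R^d$, their mean is $\bar y$. The matrix $Y\in\mathbb R^{n\times d}$ has rows $y_i$, and $\bar Y$ has all rows equal to $\bar y$. The Euclidean projection onto $\mathcal X$ is $\Pi_{\mathcal X}$.

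## 2 Related Work

This section places the result and identifies the ideas that we borrow.

### 2.1 Distributed Online Convex Optimization (D-OCO)

Yan et al. (2013) and Hosseini et al. (2013) combined gossip with online gradient descent and with dual averaging, respectively. Wan et al. (2024) obtained nearly optimal regret under exact communication by freezing the decisions during a block of gossip rounds. Regret bounds under compression are due to Tu et al. (2022) and Cao and Başar (2023), and were improved by Yang et al. (2026a) and matched by Zhou et al. (2026). Yang et al. (2026b) then combined FTRL with an accelerated compressed gossip method, which makes the dependence on $\rho$ optimal up to logarithms.

Our regret calculation uses three classical ideas. Squared distances to the comparator are telescoped as in Zinkevich (2003) and Hazan et al. (2007). A delay is charged to the movement of the iterate, as in Langford et al. (2009). Nonexpansiveness of the projection is applied to each learner before summing, as in Nedić et al. (2010). Our contribution is to reduce the rest of the analysis to one radius.

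### 2.2 Compressed Communication

The gossip stage of Top-DOGD is the Choco-gossip method of Koloskova et al. (2019), who proved a contraction factor $1-\Omega(\omega\rho^2)$ per round. Hashemi et al. (2020) studied several such rounds per gradient step in offline optimization. The compensation stage uses the repeated compressor of Huang et al. (2022).

Zhang et al. (2021, Theorem 1) showed that Choco-gossip tolerates a larger step size, with which a weighted error contracts by a factor $1-\Omega(\omega\rho)$. Our Lemma 1 is a variant of their result for the unweighted error. The rate is theirs, and we include a short proof so that the argument is complete.

## 3 Main Results

We first recall the setting and the algorithm, and then state two lemmas and the regret bounds. The proofs are in Appendices A and B.

### 3.1 Preliminaries

The hypotheses are those of Yang et al. (2026a), with their two convexity assumptions merged.

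**Assumption 1 (Communication matrix).** The matrix $P\in\mathbb R^{n\times n}$ is symmetric, doubly stochastic and positive semidefinite. For $i\ne j$, the entry $P_{ij}$ vanishes unless $i$ and $j$ are neighbors. The second largest singular value of $P$ is $1-\rho<1$.

Let $\beta$ be the spectral norm of $I-P$. On $\mathbf 1^\perp$ the eigenvalues of $I-P$ lie in $[\rho,\beta]$, and $0<\rho\le\beta\le1$.

**Assumption 2 (Convexity).** For some $\mu\ge0$, every loss $f=f_{t,i}$ satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad(x,y\in\mathcal X).$$
Plain convexity is the case $\mu=0$.

**Assumption 3 (Bounded gradient).** Every loss satisfies $\|\nabla f_{t,i}(x)\|\le G$ on $\mathcal X$.

**Assumption 4 (Bounded domain).** The set $\mathcal X$ is closed and convex, contains $0$, and has diameter at most $D$.

**Definition 1 (Compressor).** For $\omega\in(0,1]$, a random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is *$\omega$-contractive* if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\omega)\|v\|^2$ for every $v$.

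We fix such a compressor. Each call uses fresh randomness, so the inequality holds conditionally on the past. The losses may depend on the past.

Split the rounds into $B=T/L$ consecutive blocks $\mathcal T_1,\dots,\mathcal T_B$ of length $L=L_1+L_2$. Like Yang et al. (2026a), we take $B$ to be an integer. An incomplete last block would add at most $nGD\min\{L,T\}$ to the regret, which changes neither rate.

**Algorithm 1 (Top-DOGD; Yang et al., 2026a).** Set $x_i(1)=\hat x_i(1)=z_i(0)=0$. Throughout block $b$, learner $i$ plays $x_i(b)$ and accumulates
$$z_i(b)=\sum_{t\in\mathcal T_b}\nabla f_{t,i}(x_i(b)).$$
During the same block it performs the following steps.

1. *Gradient step.* Set $y_i\leftarrow x_i(b)-\eta_bz_i(b-1)$ and $\hat y_i\leftarrow\hat x_i(b)$.
2. *Gossip.* In each of the first $L_1$ rounds, all learners update
$$
\hat y_i\leftarrow\hat y_i+\mathcal C(y_i-\hat y_i),\qquad\text{and then}\qquad y_i\leftarrow y_i+\gamma\sum_jP_{ij}(\hat y_j-\hat y_i).\tag{1}
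$$
Call the final values $y_i(b)$ and $\hat y_i(b)$.
3. *Projection.* Set $x_i(b+1)=\Pi_{\mathcal X}(y_i(b))$ and $r_i(b)=x_i(b+1)-y_i(b)$.
4. *Compensation.* Start from $c_i=0$. In each of the last $L_2$ rounds, update $c_i\leftarrow c_i+\mathcal C(r_i(b)-c_i)$. Call the final value $c_i(b)$, and set $\hat x_i(b+1)=\hat y_i(b)+c_i(b)$.

Each output of $\mathcal C$ is sent to the neighbors, who use it to maintain copies of the hatted variables.

**Remark:** Since $\mathcal C(0)=0$ almost surely, steps 1–4 leave every variable at zero in block 1. This agrees with the original, which skips them in that block. Equation (4) of Yang et al. (2026a) prints $\hat y_i$ with the index of the preceding round. We use the updated value, as Choco-gossip and their own proof do.

### 3.2 A Simplified Analysis

**Motivation.** The compensation stage was designed to remove a factor $n$ that appears when projection errors are summed over the learners. However, a projection moves an iterate about as far as a gradient step does. The gossip stage must already absorb $n$ gradient steps per block, so it can absorb $n$ projections as well.

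We allow any parameters such that

$$
0<\gamma\le\frac{\omega}{4\beta},\qquad L_1\ge\frac{\ln(128n)}{\gamma\rho},\qquad L_2\ge0,\qquad \frac1{\eta_b}=\lambda+\mu Lb\quad\text{for some }\lambda>0.\tag{2}
$$

In particular, $\eta_{b+1}\le\eta_b\le2\eta_{b+1}$ for all $b\ge1$. Assumptions 1–4 are in force from now on.

**One round of gossip.** We use the error measure of Koloskova et al. (2019),
$$\Phi(Y,\hat Y)=\|Y-\bar Y\|^2+\|Y-\hat Y\|^2.$$

**Lemma 1.** *Let $0<\gamma\le\omega/(4\beta)$. From any state $(Y,\hat Y)$, one round of (1) preserves $\bar y$ and produces a state $(Y^+,\hat Y^+)$ with*
$$\mathbb E\,\Phi(Y^+,\hat Y^+)\le(1-\gamma\rho)\,\Phi(Y,\hat Y).$$

**One radius per block.** For $b\ge1$, define the random variables
$$\delta_b=\sqrt{\Phi(Y(b),\hat Y(b))},\qquad s_b=\eta_bLG+\delta_b.$$
Gossip preserves the mean, and $\|z_i(b-1)\|\le LG$. Hence

$$
\bar y(b)=\bar x(b)-\eta_b\bar z(b-1),\qquad\|y_i(b)-\bar x(b)\|\le s_b.\tag{3}
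$$

The center $\bar x(b)$ belongs to $\mathcal X$. Since $\Pi_{\mathcal X}$ is nonexpansive and returns the nearest point of $\mathcal X$, it follows that

$$
\|x_i(b+1)-\bar x(b)\|\le s_b,\qquad\|r_i(b)\|\le s_b.\tag{4}
$$

The next lemma says that the radius is of the order of one gradient step.

**Lemma 2.** *Under (2), $\sqrt{\mathbb E s_b^2}\le2\eta_bLG$ for every $b\ge1$.*

**Overall guarantee.** One inequality now covers both classes of losses.

**Theorem 1.** *Under (2), Algorithm 1 satisfies*
$$
\mathbb E\Big[\max_{i\in[n]}R(T,i)\Big]\le\frac{nD^2}{2\eta_2}+12\,nL^2G^2\sum_{b=1}^{B}\eta_b.
$$

The parameters of Yang et al. (2026a) are

$$
\gamma=\frac{\omega\rho}{2\rho\beta^2+4\beta^2+(2-\omega)(\beta^2+2\beta)\rho+\rho^2},\qquad L_1=\Big\lceil\frac{2\ln(14n)}{\gamma\rho}\Big\rceil,\qquad L_2=\Big\lceil\frac{\ln(8n)}{\omega}\Big\rceil.\tag{5}
$$

With these values, Theorem 1 gives their two main theorems.

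**Theorem 2 (Convex losses).** *With (5) and $\eta_b=D/(G\sqrt{LT})$, every learner $i$ satisfies*
$$
\mathbb E R(T,i)\le13\,nGD\sqrt{LT}=O\big(\omega^{-1/2}\rho^{-1}n\sqrt{\ln n}\sqrt T\big).
$$

**Theorem 3 (Strongly convex losses).** *Let $\mu>0$. With (5) and $\eta_b=1/(\mu(bL+8))$, every learner $i$ satisfies*
$$
\mathbb E R(T,i)\le n\mu D^2(L+4)+\frac{12\,nLG^2}{\mu}\ln\Big(1+\frac T8\Big)=O\big(\omega^{-1}\rho^{-2}n\ln n\ln T\big).
$$

**Remark:** The explicit inequalities in Theorems 2 and 3 hold for all $\gamma,L_1,L_2$ allowed by (2), including $L_2=0$. For that case, Yang et al. (2026a) report bounds with $n^{5/4}$ and $n^{3/2}$ in place of $n$. Theorem 1 shows that this loss does not occur.

**Additional discussion.** The choice $\gamma=\omega/4$, $L_1=\lceil4\ln(128n)/(\omega\rho)\rceil$ and $L_2=0$ also satisfies (2). It improves the two bounds to
$$
O\big(\omega^{-1/2}\rho^{-1/2}n\sqrt{T\ln n}\big)\qquad\text{and}\qquad O\big(\omega^{-1}\rho^{-1}n\ln n\ln T\big).
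$$
These remain weaker in $\rho$ than the bounds of Yang et al. (2026b), whose accelerated algorithm attains $\rho^{-1/4}$ and $\rho^{-1/2}$ up to logarithms.

## 4 Conclusion

Both regret bounds for Top-DOGD follow from one expansion of a square for gossip, one scalar induction and one telescoping sum. The projection requires neither a compensation stage nor a move to dual variables. We have not revisited the lower bounds or the bandit variants of Yang et al. (2026a), which are separate results.

## A Proof of Theorems

### A.1 Proof of Theorem 1

For the analysis, run steps 1–3 once more with $b=B+1$. This needs no further losses. Fix $u\in\mathcal X$, and put $a_b=\|\bar x(b)-u\|^2\le D^2$ and $s_0=0$.

Apply Jensen's inequality and nonexpansiveness. Then expand the square around $\bar x(b)$ and use (3):

$$
a_{b+1}\le\frac1n\sum_j\|y_j(b)-u\|^2\le a_b-2\eta_b\langle\bar z(b-1),\bar x(b)-u\rangle+s_b^2.\tag{6}
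$$

By (4), or by the initialization if $b=1$, the decisions of block $b$ and their mean lie in one ball of radius $s_{b-1}$. Averaging (4) also gives $\|\bar x(b+1)-\bar x(b)\|\le s_b$. Thus
$$\|x_i(b)-x_j(b)\|\le2s_{b-1},\qquad\|x_j(b)-\bar x(b+1)\|\le2s_{b-1}+s_b.$$
For $t\in\mathcal T_b$ and $g_{t,j}=\nabla f_{t,j}(x_j(b))$, Assumptions 2 and 3 now give

$$
\begin{aligned}
f_{t,j}(x_i(b))-f_{t,j}(u)&\le2Gs_{b-1}+\langle g_{t,j},x_j(b)-u\rangle-\tfrac\mu2\|x_j(b)-u\|^2\\
&\le G(4s_{b-1}+s_b)+\langle g_{t,j},\bar x(b+1)-u\rangle-\tfrac\mu2\|x_j(b)-u\|^2.
\end{aligned}
$$

Sum over $t\in\mathcal T_b$ and average over $j$. The inner products become $\langle\bar z(b),\bar x(b+1)-u\rangle$, which we bound by (6) at index $b+1$. Applying Jensen's inequality to the last term, we get

$$
\frac1n\sum_{t\in\mathcal T_b}\sum_j\big(f_{t,j}(x_i(b))-f_{t,j}(u)\big)\le LG(4s_{b-1}+s_b)+\frac{s_{b+1}^2}{2\eta_{b+1}}+\frac12\Big[\frac{a_{b+1}-a_{b+2}}{\eta_{b+1}}-\mu La_b\Big].
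$$

Since $1/\eta_{b+1}=1/\eta_b+\mu L$, the bracket equals $\Psi_b-\Psi_{b+1}$, where $\Psi_b=a_{b+1}/\eta_b-\mu La_b$. The brackets therefore add up to
$$\Psi_1-\Psi_{B+1}\le D^2/\eta_1+\mu LD^2=D^2/\eta_2.$$
These estimates hold pathwise, for all $u$ and $i$ at once. Hence

$$
\frac1n\max_iR(T,i)\le\frac{D^2}{2\eta_2}+\sum_{b=1}^B\Big(5LGs_b+\frac{s_{b+1}^2}{2\eta_{b+1}}\Big).
$$

By Lemma 2, the $b$-th summand has expectation at most $(10\eta_b+2\eta_{b+1})L^2G^2\le12\eta_bL^2G^2$. ∎

### A.2 Proof of Theorems 2 and 3

Because $\rho\le\beta\le1$, the denominator of $\gamma$ in (5) lies between $4\beta\rho$ and $13$. So $\omega\rho/13\le\gamma\le\omega/(4\beta)$. Also $(14n)^2\ge128n$. Thus (5) meets the first three conditions of (2), and $L=O(\omega^{-1}\rho^{-2}\ln n)$.

For Theorem 2, apply Theorem 1 with $\mu=0$ and $\lambda=G\sqrt{LT}/D$. The bound equals $(\frac12+12)\,nGD\sqrt{LT}$.

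For Theorem 3, apply it with $\lambda=8\mu$. Then $1/(2\eta_2)=\mu(L+4)$, and
$$
\mu L\sum_{b=1}^B\eta_b=\sum_{b=1}^B\frac{L}{bL+8}\le\int_0^T\frac{dt}{t+8}=\ln\Big(1+\frac T8\Big).\qquad∎
$$

## B Proof for Supporting Lemmas

### B.1 Proof of Lemma 1

Let $M=\gamma(I-P)$, so that $Y^+=Y-M\hat Y^+$. The matrix $M$ is symmetric and $M\mathbf 1=0$, so the mean is preserved. Moreover $0\preceq M\preceq\frac\omega4I$, which implies $4M^2\preceq M$.

Put $U=Y-\bar Y$ and $V=Y-\hat Y^+$. Then $M\hat Y^+=M(U-V)$. By symmetry, $\langle U+V,M(U-V)\rangle=\langle U,MU\rangle-\langle V,MV\rangle$. Therefore

$$
\begin{aligned}
\Phi(Y^+,\hat Y^+)&=\|U-M(U-V)\|^2+\|V-M(U-V)\|^2\\
&=\|U\|^2+\|V\|^2-2\langle U,MU\rangle+2\langle V,MV\rangle+2\|M(U-V)\|^2\\
&\le\|U\|^2+\|V\|^2-\langle U,MU\rangle+3\langle V,MV\rangle\\
&\le(1-\gamma\rho)\|U\|^2+\big(1+\tfrac{3\omega}4\big)\|V\|^2.
\end{aligned}
$$

The third line uses $2\|M(U-V)\|^2\le4\|MU\|^2+4\|MV\|^2$ and $4M^2\preceq M$. The fourth uses $M\preceq\frac\omega4I$ and the fact that the columns of $U$ are orthogonal to $\mathbf 1$.

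Definition 1 gives $\mathbb E\|V\|^2\le(1-\omega)\|Y-\hat Y\|^2$. The lemma follows because $(1+\frac{3\omega}4)(1-\omega)\le1-\frac\omega4\le1-\gamma\rho$. ∎

### B.2 Proof of Lemma 2

The claim holds for $b=1$, since $\delta_1=0$. Assume it for $b$, and let $(Y,\hat Y)$ be the state after step 1 of block $b+1$. Then

$$
\begin{aligned}
y_i-\bar x(b)&=\big[x_i(b+1)-\bar x(b)\big]-\big[\eta_{b+1}z_i(b)\big],\\
y_i-\hat y_i&=\big[y_i(b)-\hat y_i(b)-\eta_{b+1}z_i(b)\big]+\big[r_i(b)-c_i(b)\big].
\end{aligned}
$$

The first three brackets have norm at most $s_b$, by (4), the definition of $s_b$, and $\eta_{b+1}\le\eta_b$. By Definition 1, no round of step 4 increases $\mathbb E\|r_i(b)-c_i\|^2$. So the fourth bracket has mean square at most $\mathbb E\|r_i(b)\|^2\le\mathbb Es_b^2$.

Both left-hand sides thus have mean square at most $4\,\mathbb Es_b^2$. Since $\sum_i\|y_i-\bar y\|^2\le\sum_i\|y_i-\bar x(b)\|^2$, we obtain $\mathbb E\,\Phi(Y,\hat Y)\le8n\,\mathbb Es_b^2$. Applying Lemma 1 conditionally in each of the $L_1$ gossip rounds gives

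$$
\mathbb E\delta_{b+1}^2\le e^{-\gamma\rho L_1}\cdot8n\,\mathbb Es_b^2\le\tfrac1{16}\,\mathbb Es_b^2.
$$

Finally, the triangle inequality in $L^2$ and the induction hypothesis yield

$$
\sqrt{\mathbb Es_{b+1}^2}\le\eta_{b+1}LG+\tfrac14\sqrt{\mathbb Es_b^2}\le\big(\eta_{b+1}+\tfrac12\eta_b\big)LG\le2\eta_{b+1}LG.\qquad∎
$$
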